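# Copositivity certificates from difference-of-convex decompositions: nearly tight degree bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $Q=Q_+-Q_-$ be a difference of positive-semidefinite $n\times n$ matrices, and call the largest $\mu$ for which $Q_+-\mu Q_-$ is copositive the margin. For margins above an absolute constant, we show that $Q$ has a sum-of-squares certificate of copositivity of degree $O(1+n/\mu^2)$. In the worst case this is optimal up to a power of $\ln\mu$, even for the spectral decomposition. If $Q_+$ is strictly copositive, Parrilo's cones attain the same bound, up to a factor $\ln n$, after one diagonal scaling. For every $\mu>1$ we obtain a degree bound which depends only on $\mu$, $n$ and the rank of $Q_-$. As a consequence, every doubly nonnegative matrix is within a factor $O(\sqrt n)$ of a completely positive one in the semidefinite order, and the exponent $1/2$ is best possible.

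**Keywords** copositive programming · d.c. decomposition · sums of squares

**Mathematics Subject Classification (2020)** 15B48 · 90C20 · 90C22 · 90C23

## 1 Preliminaries

### 1.1 Introduction

A symmetric matrix $Q$ is copositive if $\mathbf x^\top Q\mathbf x\ge0$ for all $\mathbf x\in\mathbb R^n_+$. One vector suffices to disprove this property, but deciding it is co-NP-complete [17], so short positive certificates cannot be expected in general. Bomze and Eichfelder [6] derive cheap positive certificates from a difference-of-convex decomposition (d.c.d.) $Q=Q_+-Q_-$. Their starting point is the infimum $\mu$ of the ratio of the two convex forms over the orthant. Their experiments suggest that many matrices are easy to certify, but they give no guarantee in terms of $\mu$. We ask how much a large ratio helps.

We measure the cost of a certificate by its degree in the sum-of-squares hierarchies of Parrilo and Lasserre [15,19]. The usual error estimates for these hierarchies are additive. Level $\max_iq_{ii}/\alpha_Q$ suffices if the minimum $\alpha_Q$ of the form over the standard simplex is positive [5], and faster asymptotic rates hold with dimension-dependent constants [25]. Such estimates may deteriorate without bound when a positive-semidefinite matrix is added to $Q$. Recent work treats structured matrices [2], combines semidefinite tests with subdivision [1], and compares the volumes of the relevant cones [14]. A ratio $\mu$ can also be exploited by enumerating directions, as in [7], at a cost exponential in $n/\mu$.

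We show that the worst-case degree is $n/\mu^2$, up to logarithmic factors, for $\mu$ between a constant and order $\sqrt n$. To our knowledge, neither the upper nor the lower bound has appeared in the literature. The closest analogues concern other problems: certifying restricted isometry of random matrices [9], where the lower bound rests on low-degree evidence, and approximating cubic forms [12].

Section 2 converts semidefinite matrices into nonnegative test vectors, using Gaussian rounding [18] and a measure argument in the spirit of Gluskin [10]. Section 3 proves the upper bounds by conditioning, a technique from [3,21], which we apply to the enclosing simplices behind the LP test of [6]. Section 4 proves the lower bound. It combines the functionals of Grigoriev and Schoenebeck [11,23], used over large alphabets in [4,26], with Maurey's sampling argument as employed in [22]. Section 5 concludes.

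### 1.2 Terminology and main results

We write $\{i:k\}=\{i,\dots,k\}$, $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for the unit vectors, and $\Delta^s$ for the standard simplex. Further, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $A\preceq B$ means that $B-A$ is positive-semidefinite. Inequalities between vectors, and their absolute values, are taken componentwise. A matrix is *doubly nonnegative* if it is positive-semidefinite with nonnegative entries, and *completely positive* if it is a sum of matrices $\mathbf x\mathbf x^\top$ with $\mathbf x\in\mathbb R^n_+$.

Let $Q=Q_+-Q_-$ with $Q_\pm\succeq O$ and $q:=\operatorname{rank}Q_-\ge1$. The d.c.d. is *spectral* if $Q_+Q_-=O$. Its *margin*, denoted $\mu_{\rm dcd}$ in [6], is

$$\mu:=\inf\{\mathbf x^\top Q_+\mathbf x:\ \mathbf x^\top Q_-\mathbf x=1,\ \mathbf x\in\mathbb R^n_+\}.$$

This is the largest number for which $Q_+-\mu Q_-$ is copositive. By homogeneity, $1/\mu$ is the supremum of $\mathbf x^\top Q_-\mathbf x$ over

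$$B_+:=\{\mathbf x\in\mathbb R^n_+:\ \mathbf x^\top Q_+\mathbf x\le1\}.$$

Let $\mathcal T_d$ consist of all sums of terms

$$\mathbf x^\alpha f(\mathbf x)^2\qquad\text{and}\qquad \mathbf x^\alpha f(\mathbf x)^2\,(1-\mathbf x^\top Q_+\mathbf x),$$

each of degree at most $d$, where $\mathbf x^\alpha$ is a monomial and $f$ a polynomial. Note that $\mathcal T_d\mathcal T_{d'}\subseteq\mathcal T_{d+d'}$. We say that the d.c.d. *passes the test of level $t$* if

$$1-\mathbf x^\top Q_-\mathbf x\in\mathcal T_{2t+2}.\tag{1.1}$$

This is a semidefinite feasibility problem of size $n^{O(t+1)}$. It implies $\mu\ge1$, and hence copositivity of $Q$.

Level zero is the familiar test $Q=P+N$, with $P\succeq O$ and $N$ entrywise nonnegative. Indeed, for $t=0$, evaluation at the origin shows that the coefficient $c$ of $1-\mathbf x^\top Q_+\mathbf x$ is at most one. The quadratic terms then show that $cQ_+-Q_-$, and therefore $Q$, has the form $P+N$. The converse is immediate.

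Parrilo's cone $\mathcal K^{(t)}$ can be described as the set of all $Q$ for which $(\mathbf e^\top\mathbf x)^t\,\mathbf x^\top Q\mathbf x$ is a sum of forms $\mathbf x^\alpha f^2$ of degree $t+2$ [19,20].

**Theorem 1.1** *Let $Q=Q_+-Q_-$ be any d.c.d. with margin $\mu>1$, and let $t\ge0$ be an integer.*

*(a) The test of level $t$ is passed if $\max\{t,1\}\ge 2q\ln(en)/(\mu-1)^2$.*

*(b) It is also passed if $\mu\ge600$ and $\max\{t,1\}\ge 400^2\,n/\mu^2$.*

*(c) If $\ker Q_+\cap\Delta^s=\emptyset$, there is a positive-definite diagonal matrix $D$ with $DQ_+D\mathbf e=\mathbf e$. If moreover $\mu\ge600$ and $t\ge74^2\,n\log_2(n+1)/\mu^2$, then $DQD\in\mathcal K^{(t)}$.*

**Theorem 1.2** *There is an absolute constant $C$ with the following property. Let $K\ge2$, and let $t\ge0$ and $n\ge C(t+1)K^2\ln^7K$ be integers. Then there is a symmetric $n\times n$ matrix $Q$ whose spectral d.c.d. has margin at least $K$ and fails the test of level $t$. Moreover, $\ker Q_+\cap\Delta^s=\emptyset$, and $DQD\notin\mathcal K^{(t)}$ for every positive-definite diagonal $D$.*

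## 2 From semidefinite matrices to nonnegative vectors

### 2.1 Basic ingredients

In this section $Q=Q_+-Q_-$ is copositive. Consider the compact set

$$\Lambda:=\{\boldsymbol\lambda\in\mathbb R^n_+:\ \boldsymbol\lambda\boldsymbol\lambda^\top\preceq Q_+\}.$$

Each $\boldsymbol\lambda\in\Lambda$ defines a possibly unbounded simplex $\{\mathbf x\in\mathbb R^n_+:\boldsymbol\lambda^\top\mathbf x\le1\}$ containing $B_+$; compare [6, Lemma 2.5].

**Lemma 2.1** *For any $\boldsymbol\sigma\in\mathbb R^n_+$ there are $\mathbf z\ge\boldsymbol\sigma$ and $\boldsymbol\lambda\in\Lambda$ with $\mathbf z^\top Q_+\mathbf z=(\boldsymbol\lambda^\top\boldsymbol\sigma)^2$.*

*Proof* The convex QP $\min\{\mathbf z^\top Q_+\mathbf z:\mathbf z\ge\boldsymbol\sigma\}$ is bounded below, so it has a solution $\mathbf z$. By the optimality conditions, $\mathbf p:=Q_+\mathbf z$ is nonnegative and $\mathbf p^\top\mathbf z=\mathbf p^\top\boldsymbol\sigma$. If this number is zero, take $\boldsymbol\lambda=\mathbf o$. Otherwise take $\boldsymbol\lambda=\mathbf p/\sqrt{\mathbf p^\top\mathbf z}$, which belongs to $\Lambda$ by the Cauchy–Schwarz inequality. □

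Now fix an $n\times n$ matrix $S\succeq O$. Choose a square factor $V$ with $S=VV^\top$ such that $V^\top Q_-V$ is diagonal, with entries $g_1\ge\dots\ge g_n\ge0$. Put $A:=V^\top Q_+V$. Then

$$\langle Q_-,S\rangle=\sum_l g_l,\qquad\langle Q_+,S\rangle=\operatorname{tr}A.$$

Define $\boldsymbol\sigma\in\mathbb R^n_+$ and $\beta$ by

$$\sigma_i^2:=(S\mathbf e_i)^\top Q_-(S\mathbf e_i)=\sum_lg_lV_{il}^2,\qquad \beta:=\max_{\boldsymbol\lambda\in\Lambda}(\boldsymbol\lambda^\top\boldsymbol\sigma)^2.\tag{2.1}$$

If $|V\boldsymbol\xi|\le\mathbf z$, then both vectors $\mathbf z\pm V\boldsymbol\xi$ are nonnegative. Adding the two copositivity inequalities and dropping $\mathbf z^\top Q_-\mathbf z\ge0$, we obtain

$$|V\boldsymbol\xi|\le\mathbf z\quad\Longrightarrow\quad\sum_lg_l\xi_l^2\le\boldsymbol\xi^\top A\boldsymbol\xi+\mathbf z^\top Q_+\mathbf z.\tag{2.2}$$

We use three standard facts about a standard Gaussian vector $\boldsymbol\xi\in\mathbb R^k$:

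- $\Pr(|\xi_1|>\tau)\le e^{-\tau^2/2}$ for $\tau\ge0$.
- $\Pr(\|\boldsymbol\xi\|^2\le\theta k)\le(e\theta)^{k/2}$ for $0<\theta<1$.
- If $C_1$ is closed, convex and symmetric about the origin, and $C_2$ is a symmetric slab, then $\Pr(\boldsymbol\xi\in C_1\cap C_2)\ge\Pr(\boldsymbol\xi\in C_1)\Pr(\boldsymbol\xi\in C_2)$ (the Khatri–Šidák inequality [13,24]).

**Lemma 2.2** *Let $J\subseteq\{1:n\}$ have $k\ge1$ elements. Put $w=\min_{l\in J}g_l$, $a_J=\sum_{l\in J}A_{ll}$ and $\rho_i^2=\sum_{l\in J}V_{il}^2$. If $\mathbf z\in\mathbb R^n_+$ satisfies*

$$\prod_{i:\,\rho_i\ne0}\left(1-e^{-z_i^2/(2\rho_i^2)}\right)\ge2^{-k},\tag{2.3}$$

*then $kw\le98\,a_J+49\,\mathbf z^\top Q_+\mathbf z$.*

*Proof* Let $\boldsymbol\xi$ be standard Gaussian on the coordinates in $J$ and zero elsewhere. By Markov's inequality, $\boldsymbol\xi^\top A\boldsymbol\xi\le2a_J$ has probability at least $1/2$. Applying the Khatri–Šidák inequality to one slab after another, we see that this event and $|V\boldsymbol\xi|\le\mathbf z$ hold together with probability at least $2^{-k-1}\ge4^{-k}$.

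On the other hand, $\Pr(\|\boldsymbol\xi\|^2\le k/49)\le(\sqrt e/7)^k<4^{-k}$. So some $\boldsymbol\xi$ with $\|\boldsymbol\xi\|^2>k/49$ satisfies both conditions. Insert it in (2.2). □

### 2.2 Three estimates

**Proposition 2.3** *With the notation (2.1), and for any vector $\mathbf y$ with positive coordinates,*

$$\langle Q_-,S\rangle\le\langle Q_+,S\rangle+\sqrt{2q\ln(en)\,\beta},\tag{2.4}$$

$$\langle Q_-,S\rangle\le294\,\langle Q_+,S\rangle+200\sqrt{n\beta},\tag{2.5}$$

$$\langle Q_-,S\rangle\le294\,\langle Q_+,S\rangle+37\Big(\log_2(n+1)\;\mathbf y^\top Q_+\mathbf y\,\sum_i\sigma_i^2/y_i^2\Big)^{1/2}.\tag{2.6}$$

*Proof* By Lemma 2.1, choose $\mathbf z\ge\boldsymbol\sigma$ with $\mathbf z^\top Q_+\mathbf z\le\beta$.

For (2.4), let $J=\{l:g_l>A_{ll}\}$, so that $|J|\le q$. Let the $\xi_l$ be independent centered Gaussians with variance $g_l$ for $l\in J$, and put $\xi_l=0$ otherwise. Then $(V\boldsymbol\xi)_i$ has variance at most $z_i^2$. Hence the least $\tau\ge0$ with $|V\boldsymbol\xi|\le\tau\mathbf z$ satisfies

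$$\mathbb E\,\tau^2\le\int_0^\infty\min\{1,ne^{-u/2}\}\,du=2\ln(en).$$

Use (2.2) with $\tau\mathbf z$ and take expectations:

$$\sum_{l\in J}(g_l-A_{ll})^2\le\sum_{l\in J}g_l(g_l-A_{ll})\le2\ln(en)\,\beta.$$

The Cauchy–Schwarz inequality now gives (2.4).

For the other two estimates, consider those blocks $J=\{k:2k-1\}$, $k=1,2,4,\dots$, which are contained in $\{1:n\}$. There are at most $\log_2(n+1)$ of them. Write $w_k=g_{2k-1}$. The $g_l$ with $2k\le l<4k$ sum to at most $2kw_k$, and $g_1=w_1$. Thus

$$\sum_lg_l\le3\sum_kkw_k.\tag{2.7}$$

Blocks with $w_k=0$ may be ignored. We also use that $x\le a+b/x$ implies $x\le a+\sqrt b$ for $x>0$ and $a,b\ge0$.

For (2.5), note that $\rho_i^2\le z_i^2/w_k$. Replace $\mathbf z$ in (2.3) by $\sqrt{2\ln(2n/k)/w_k}\;\mathbf z$. Every factor is then at least $1-k/(2n)\ge2^{-k/n}$, so Lemma 2.2 yields

$$kw_k\le98\,a_J+7\sqrt{2k\ln(2n/k)\,\beta}.$$

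From $\ln u\le(2/e)\sqrt u$ and a geometric series we get $\sum_k\sqrt{k\ln(2n/k)}\le6.5\sqrt n$. Together with (2.7) and $\sum_Ja_J\le\operatorname{tr}A$, this proves (2.5).

For (2.6), put $\theta_J=\sum_i\sum_{l\in J}g_lV_{il}^2/y_i^2$, so that $\sum_i\rho_i^2/y_i^2\le\theta_J/w_k$. Replace $\mathbf z$ in (2.3) by $\sqrt{3\theta_J/(kw_k)}\;\mathbf y$. Since $1-e^{-u}\ge e^{-1/u}$ for $u>0$, the product is at least $e^{-2k/3}\ge2^{-k}$. Hence

$$kw_k\le98\,a_J+\sqrt{147\,\theta_J\;\mathbf y^\top Q_+\mathbf y}.$$

Sum over the blocks, using $\sum_J\theta_J\le\sum_i\sigma_i^2/y_i^2$ and the Cauchy–Schwarz inequality, and apply (2.7). □

## 3 Certificates of low degree

### 3.1 Conditioning on an enclosing simplex

Call a linear functional $L$ on the polynomials of degree at most $d$ *admissible of degree $d$* if $L(1)=1$ and $L>0$ on $\mathcal T_d\setminus\{0\}$. An example is the average $L^\circ$ over a small ball inside $B_+$.

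The cone $\mathcal T_d$ is closed, because the value of $L^\circ$ at an element bounds the Gram matrices in each of its representations. So any polynomial of degree at most $d$ outside $\mathcal T_d$ can be strictly separated from it. Adding a small multiple of $L^\circ$ to the separating functional and normalizing, we find

$$f\in\mathcal T_d\quad\Longleftrightarrow\quad L(f)\ge0\ \text{ for all admissible $L$ of degree $d$}.\tag{3.1}$$

For an admissible $L$ of degree at least two, put $\mathbf m=L(\mathbf x)$ and $X=L(\mathbf x\mathbf x^\top)$. Both have positive entries, $X\succeq\mathbf m\mathbf m^\top$, and $\langle Q_+,X\rangle\le1$. In particular, $\mathbf m\in B_+$.

**Theorem 3.1** *Let $Q_+-Q_-$ be copositive, and let $(a,b)$ be either $(1,\sqrt{2q\ln(en)})$ or $(294,200\sqrt n)$. Then for every integer $t\ge0$,*

$$a+\frac b{\sqrt{\max\{t,1\}}}-\mathbf x^\top Q_-\mathbf x\in\mathcal T_{2t+2}.$$

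*Proof* Let $L$ be admissible of degree $2t+2$. By (3.1), we have to bound $v(L):=\langle Q_-,X\rangle$.

First let $t=0$. We apply Proposition 2.3 to $S=X$, and it suffices to show $\beta\le1$. Take $\boldsymbol\lambda\in\Lambda\setminus\{\mathbf o\}$. Put $\mathbf u=X\boldsymbol\lambda$, which has positive coordinates, and $H=\operatorname{Diag}[\lambda_i/u_i]_i$.

The nonnegative matrix $XH$ fixes $\mathbf u$, so its spectral radius is one. Hence $X^{1/2}HX^{1/2}\preceq I_n$, and so $XHX\preceq X$. The columns of $X$ are nonnegative, so copositivity gives $\sigma_i^2\le(X\mathbf e_i)^\top Q_+(X\mathbf e_i)$. Therefore

$$(\boldsymbol\lambda^\top\boldsymbol\sigma)^2\le(\boldsymbol\lambda^\top\mathbf u)\sum_i\frac{\lambda_i\sigma_i^2}{u_i}\le(\boldsymbol\lambda^\top X\boldsymbol\lambda)\,\langle Q_+,XHX\rangle\le\langle Q_+,X\rangle^2\le1.$$

For the higher levels, put $\varphi(L):=\mathbf m^\top Q_-\mathbf m$. Then $0\le\varphi(L)\le\mathbf m^\top Q_+\mathbf m\le1$. Writing $\gamma_+=\max\{\gamma,0\}$, we prove by induction on $t$ that

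$$t\,(v(L)-a)_+^2\le b^2\,(1-\varphi(L)).\tag{3.2}$$

This is trivial for $t=0$, and it implies the assertion for $t\ge1$.

So let $t\ge1$, and now apply Proposition 2.3 to $S=X-\mathbf m\mathbf m^\top$. Adding $\varphi(L)\le\mathbf m^\top Q_+\mathbf m$ to (2.4) or (2.5) gives

$$(v(L)-a)_+^2\le b^2\beta.\tag{3.3}$$

Let $\boldsymbol\lambda$ attain $\beta$, and consider

$$h_0=1-\boldsymbol\lambda^\top\mathbf x,\qquad h_i=\lambda_ix_i\quad(i\in\{1:n\}),$$

omitting the indices with $\lambda_i=0$. These polynomials sum to one. They all belong to $\mathcal T_2$, since

$$2h_0=(1-\mathbf x^\top Q_+\mathbf x)+\mathbf x^\top(Q_+-\boldsymbol\lambda\boldsymbol\lambda^\top)\mathbf x+h_0^2.$$

Put $p_i=L(h_i)>0$ and $L_i(f)=L(h_if)/p_i$. Each $L_i$ is admissible of degree $2t$. We have $\sum_ip_i=1$, and $L=\sum_ip_iL_i$ on polynomials of degree at most $2t$.

For $i\ge1$ we have $p_i=\lambda_im_i$ and $L_i(\mathbf x)-\mathbf m=S\mathbf e_i/m_i$. Using $\boldsymbol\lambda^\top\mathbf m\le1$ and the Cauchy–Schwarz inequality, we obtain

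$$\beta\le\sum_{i\ge1}\frac{\lambda_i\sigma_i^2}{m_i}\le\sum_{i\ge0}p_i\,[L_i(\mathbf x)-\mathbf m]^\top Q_-[L_i(\mathbf x)-\mathbf m]=\sum_{i\ge0}p_i\varphi(L_i)-\varphi(L).\tag{3.4}$$

The induction hypothesis and Jensen's inequality give

$$(t-1)(v(L)-a)_+^2\le b^2\Big(1-\sum_{i\ge0}p_i\varphi(L_i)\Big).$$

Adding (3.3) and using (3.4) yields (3.2). □

*Proof of Theorem 1.1(a),(b)* Apply Theorem 3.1 to $Q_+-\mu Q_-$. The hypotheses ensure $a+b/\sqrt{\max\{t,1\}}\le\mu$ for the respective pair $(a,b)$. Hence $\mu-\mu\,\mathbf x^\top Q_-\mathbf x\in\mathcal T_{2t+2}$. □

### 3.2 Completely positive approximation

**Corollary 3.2** *Let $\kappa=500\sqrt n$.*

*(a) If $Q_\pm\succeq O$ and $Q_+-Q_-$ is copositive, then $\kappa Q_+-Q_-$ is the sum of a positive-semidefinite and a nonnegative matrix.*

*(b) For every doubly nonnegative $n\times n$ matrix $X$ there is a completely positive $Y$ with $X\preceq Y\preceq\kappa X$.*

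*Proof* Theorem 3.1 gives $\kappa-\mathbf x^\top Q_-\mathbf x\in\mathcal T_2$. So (a) follows from the description of level zero in Subsection 1.2.

For (b), consider the convex cone of all pairs $(Y-S_1,\,Y+S_2)$, with $Y$ completely positive and $S_1,S_2\succeq O$. It is closed, because a bound on the pair bounds $Y$, $S_1$ and $S_2$. A linear functional which is nonnegative on it has the form $(Z_1,Z_2)\mapsto\langle Q_+,Z_2\rangle-\langle Q_-,Z_1\rangle$, with $Q_\pm\succeq O$ and $Q_+-Q_-$ copositive. By (a), all these functionals are nonnegative at $(X,\kappa X)$. Hence this pair belongs to the cone. □

For large $n$, Theorem 1.2 with $t=0$ shows that (a) fails if $\kappa$ is a sufficiently small multiple of $\sqrt n/\ln^{7/2}n$. The same holds for (b), which implies (a) by duality.

### 3.3 Diagonal preprocessing for Parrilo's cones

The margin is invariant under the scaling $Q_\pm\mapsto DQ_\pm D$, but Parrilo's cones are not. For any $t$, a matrix outside $\mathcal K^{(0)}$ can be scaled out of $\mathcal K^{(t)}$ [8]. So some preprocessing is necessary if the higher levels are to improve on Corollary 3.2(a).

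*Proof of Theorem 1.1(c)* As $\ker Q_+\cap\Delta^s=\emptyset$, the function $\frac12\mathbf d^\top Q_+\mathbf d-\sum_i\ln d_i$ attains its minimum over the open orthant. At a minimizer, $D=\operatorname{Diag}\mathbf d$ satisfies $DQ_+D\mathbf e=\mathbf e$; this is the scaling of [16].

We rename $DQ_+D$ and $\mu DQ_-D$ as $Q_+$ and $Q_-$. Now $Q_+-Q_-$ is copositive, and $\mathbf e/n$ minimizes $\mathbf x^\top Q_+\mathbf x$ over $\Delta^s$. We have to show $\mu Q_+-Q_-\in\mathcal K^{(t)}$. Note that $t\ge1$.

As in (3.1), it suffices to consider functionals $L$ on the forms of degree $t+2$ which are positive on all nonzero sums of forms $\mathbf x^\alpha f^2$. Extend $L$ to forms of lower degree by multiplying them with the appropriate power of $\mathbf e^\top\mathbf x$, and normalize so that $L(1)=1$. For $|\alpha|\le t$, put

$$\mathbf m^\alpha=\frac{L(\mathbf x^\alpha\mathbf x)}{L(\mathbf x^\alpha)}\in\Delta^s,\qquad X^\alpha=\frac{L(\mathbf x^\alpha\mathbf x\mathbf x^\top)}{L(\mathbf x^\alpha)}\succeq O.$$

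Since $X^\alpha\mathbf e=\mathbf m^\alpha$, the Cauchy–Schwarz inequality gives $S^\alpha:=X^\alpha-\mathbf m^\alpha(\mathbf m^\alpha)^\top\succeq O$.

Start at $\alpha=\mathbf o$, and move from $\alpha$ to $\alpha+\mathbf e_i$ with probability $m_i^\alpha$. The resulting sequences $\mathbf m^{(j)}$ and $X^{(j)}$, $j\in\{0:t\}$, are martingales. In particular, $\mathbb E\langle Q_\pm,X^{(j)}\rangle=v_\pm:=L(\mathbf x^\top Q_\pm\mathbf x)$ for all $j$.

Let $\gamma_j=\sum_i\sigma_i^2/m_i^{(j)}$, with $\boldsymbol\sigma$ formed from $S^{(j)}$. As in (3.4), $\gamma_j$ is the conditional expected increase of $\mathbf m^\top Q_-\mathbf m$ in the next step. Hence

$$\sum_{j<t}\mathbb E\gamma_j\le\mathbb E\,(\mathbf m^{(t)})^\top Q_-\mathbf m^{(t)}\le\mathbb E\,(\mathbf m^{(t)})^\top Q_+\mathbf m^{(t)}\le v_+.$$

Fix $j<t$ with $\mathbb E\gamma_j\le v_+/t$, and drop the superscript. The vector $\mathbf y=\frac12(\mathbf m+\mathbf e/n)$ satisfies $y_i^2\ge m_i/n$. By convexity, it also satisfies $\mathbf y^\top Q_+\mathbf y\le\mathbf m^\top Q_+\mathbf m\le\langle Q_+,X\rangle$. Thus (2.6), together with $\mathbf m^\top Q_-\mathbf m\le\mathbf m^\top Q_+\mathbf m$, gives

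$$\langle Q_-,X\rangle\le294\,\langle Q_+,X\rangle+37\sqrt{n\log_2(n+1)\,\gamma_j\,\langle Q_+,X\rangle}.$$

Taking expectations and applying the Cauchy–Schwarz inequality, we arrive at

$$v_-\le\Big(294+37\sqrt{n\log_2(n+1)/t}\Big)v_+\le\mu v_+ .\qquad\square$$

## 4 Matrices which need high degree

### 4.1 The construction

We construct a subspace whose nonnegative vectors are all spread out, although certificates of low degree cannot exclude that it contains a sparse binary vector.

Fix integers $t\ge0$ and $s\ge3$, and put

$$G=\mathbb F_2^s,\qquad M=2^s,\qquad\ell=2^{31}sM(t+1),\qquad n=2\ell M.$$

A vector $\mathbf x\in\mathbb R^n$ consists of $2\ell$ blocks $(x_{i,a})_{a\in G}$, with Fourier coefficients

$$\hat x_{i,u}=\sum_{a\in G}(-1)^{u\cdot a}x_{i,a}\qquad(u\in G).$$

Let $\mathcal P=\{1:\ell\}\times(G\setminus\{0\})$ and $\mathcal P'=\{\ell+1:2\ell\}\times(G\setminus\{0\})$. Given a bijection $\pi:\mathcal P\to\mathcal P'$ and signs $\varepsilon_p\in\{-1,1\}$, define

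$$F:=\{\mathbf x\in\mathbb R^n:\ \hat x_{1,0}=\dots=\hat x_{2\ell,0}\ \text{ and }\ \hat x_p=\varepsilon_p\hat x_{\pi(p)}\text{ for all }p\in\mathcal P\}.$$

Note that $\mathbf e\in F$. Let $\Pi_0$ and $\Pi_\perp$ be the orthogonal projectors onto $F\cap\mathbf e^\perp$ and $F^\perp$. For $\omega>0$ put

$$Q_+=\frac{\mathbf e\mathbf e^\top}{4\ell^2}+\omega\,\Pi_\perp,\qquad Q_-=\frac1\ell\,\Pi_0.\tag{4.1}$$

This is the spectral d.c.d. of $Q=Q_+-Q_-$, and $\ker Q_+\cap\Delta^s=\emptyset$.

We first choose $\pi$. For $U\subseteq\mathcal P\cup\mathcal P'$, let $[U]\in G^{2\ell}$ have as its $i$-th component the sum of all $u$ with $(i,u)\in U$. The *weight* $\operatorname{wt}\gamma$ of $\gamma\in G^{2\ell}$ is the number of its nonzero components. For $U\subseteq\mathcal P$, put $\partial U=[U]+[\pi(U)]$. Then $\partial(U\triangle U')=\partial U+\partial U'$.

**Lemma 4.1** *Let $R=2^{-24}\ell/M$. There is a bijection $\pi$ such that $\operatorname{wt}\partial U>|U|/(8s)$ for all $U\subseteq\mathcal P$ with $1\le|U|\le R$.*

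*Proof* Fix $r\in\{1:R\}$. Call an $r$-element subset $U$ of $\mathcal P$, or of $\mathcal P'$, *light* if $\operatorname{wt}[U]\le r/(8s)$. Both sides have the same number $A_r$ of light sets. Put $\theta=(rM/\ell)^{1/3}\le2^{-8}$ and $y=\theta^2/(4M)$.

There are at most $M^k/k!$ subsets of $G\setminus\{0\}$ with $k$ elements. None of them has sum zero if $k\in\{1,2\}$, and at most $M^{k-1}/k!$ have sum zero if $k\ge3$. Factoring over the blocks, we get

$$\sum_{U\subseteq\mathcal P}\Big(\frac\theta M\Big)^{|U|}y^{\operatorname{wt}[U]}\le\Big(1+\frac{\theta^3}{4M}+2y\theta\Big)^\ell\le e^{3r/4}.$$

Since $y^{-1/(8s)}\le2^{1/4}\theta^{-1/8}$, it follows that $A_r\le(e^{3/4}2^{1/4}M\theta^{-9/8})^r$. Also,

$$\binom{|\mathcal P|}r\ge\Big(\frac{\ell M}{2r}\Big)^r=\Big(\frac{M^2}{2\theta^3}\Big)^r.$$

Hence a uniformly random $\pi$ maps some light $r$-set to a light one with probability at most

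$$A_r^2\Big/\binom{|\mathcal P|}r\le(16\,\theta^{3/4})^r\le4^{-r}.$$

These bounds sum to less than one. As $\operatorname{wt}\partial U=\operatorname{wt}[U]+\operatorname{wt}[\pi(U)]$, the result follows. □

### 4.2 The margin is large

**Proposition 4.2** *For any $\pi$ there are signs $\varepsilon_p$ and a number $\omega$ such that (4.1) has margin at least $M/(200s^3)$.*

*Proof* Choose the signs independently and uniformly. For $j\in\{1:s\}$ put $k=8s4^j$. A *$j$-table* assigns a list of $k$ elements of $G$ to each of the $2\ell$ blocks, so there are $2^{2\ell ks}$ such tables. Let $\hat y_{i,u}$ denote the mean of $(-1)^{u\cdot a}$ over the entries $a$ of the $i$-th list.

We say that the table *predicts* $p\in\mathcal P$ if both $|\hat y_p|$ and $|\hat y_{\pi(p)}|$ are at least $2^{-j-1}$. The prediction is *correct* if $\varepsilon_p=\operatorname{sign}(\hat y_p\hat y_{\pi(p)})$.

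A fixed table with at least $3\ell ks$ predictions is correct in all of them with probability at most $2^{-3\ell ks}$. The union bound over all tables and all $j$ is less than one. So we may fix the signs such that, for each $j$, every $j$-table without an incorrect prediction makes fewer than $3\ell ks=24\ell s^24^j$ predictions.

Now let $\mathbf x\in F\cap\mathbb R^n_+$ have all block sums equal to one, so that each block is a probability distribution on $G$. Fix $j$, and draw $k$ independent samples from each block. By Hoeffding's inequality,

$$\Pr\big(|\hat y_{i,u}-\hat x_{i,u}|\ge2^{-j-1}\big)\le2e^{-s}.$$

Since $2Me^{-s}<1$, every block has a list for which all these errors are smaller than $2^{-j-1}$.

The table formed by these lists predicts every $p$ with $|\hat x_p|\ge2^{-j}$. All its predictions are correct: at a predicted $p$, the numbers $\hat y_p$ and $\hat y_{\pi(p)}$ have the signs of $\hat x_p$ and $\hat x_{\pi(p)}$, and $\mathbf x\in F$. Therefore

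$$\#\{p\in\mathcal P:\ |\hat x_p|\ge2^{-j}\}\le24\,\ell s^24^j\qquad\text{for all }j\in\{1:s\}.$$

As $|\hat x_p|\le1$, grouping the coefficients by size yields

$$\sum_{p\in\mathcal P}\hat x_p^2\le\sum_{j=1}^s4^{1-j}\cdot24\,\ell s^24^j+\ell M4^{-s}\le97\,\ell s^3.$$

By Parseval's identity,

$$\mathbf x^\top Q_-\mathbf x=\frac1\ell\,\Big\|\mathbf x-\frac{\mathbf e}M\Big\|^2=\frac2{\ell M}\sum_{p\in\mathcal P}\hat x_p^2\le\frac{194\,s^3}M .$$

By homogeneity, this bound holds on $\{\mathbf x\in F\cap\mathbb R^n_+:\mathbf e^\top\mathbf x\le2\ell\}$. The compact sets $B_+$ decrease to this set as $\omega\to\infty$. Hence $1/\mu\le200s^3/M$ for large $\omega$. □

### 4.3 Low degree does not suffice

**Proposition 4.3** *Let $\pi$ be as in Lemma 4.1, with arbitrary signs and arbitrary $\omega>0$. There is a linear functional $L$ on the polynomials of degree at most $2t+2$ such that:*

*(a) $L(1)=1$, and $L(\mathbf x^\alpha f^2)\ge0$ whenever $\mathbf x^\alpha f^2$ has degree at most $2t+2$;*

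*(b) $L((\mathbf e^\top\mathbf x)^t)=(2\ell)^t$;*

*(c) for every $h$ of degree at most $2t$,*

$$L(h\cdot\mathbf x^\top Q_+\mathbf x)=L(h),\qquad L(h\cdot\mathbf x^\top Q_-\mathbf x)=(2-2/M)\,L(h).$$

*Proof* Put $d=4t+4$, so that $R=32sd$. For $\gamma\in G^{2\ell}$, consider the character $\chi_\gamma(\mathbf a)=(-1)^{\gamma\cdot\mathbf a}$ on $G^{2\ell}$. We define a functional $E$ on the span of the characters with $\operatorname{wt}\gamma\le d$ by

$$E(\chi_\gamma)=\begin{cases}\prod_{p\in U}\varepsilon_p&\text{if }\gamma=\partial U\text{ for some }U\subseteq\mathcal P\text{ with }|U|\le R,\\[2pt]0&\text{otherwise.}\end{cases}$$

By Lemma 4.1, any such $U$ has at most $8sd=R/4$ elements. The symmetric difference of two such sets for the same $\gamma$ has size at most $R/2$ and is mapped to zero by $\partial$, so it is empty. Thus $E$ is well defined, and $E(1)=1$.

For $\gamma,\gamma'$ of weight at most $d/2$, write $\gamma\sim\gamma'$ if $E(\chi_{\gamma+\gamma'})\ne0$. Taking symmetric differences again, we see that $\sim$ is an equivalence relation. In the class of $\gamma_0$ we also get

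$$E(\chi_\gamma\chi_{\gamma'})=E(\chi_{\gamma+\gamma_0})\,E(\chi_{\gamma'+\gamma_0}).$$

So the matrix $[E(\chi_\gamma\chi_{\gamma'})]$ is block diagonal with positive-semidefinite blocks of rank one. Hence $E(\psi^2)\ge0$ for every linear combination $\psi$ of characters of weight at most $d/2$.

Next let $\operatorname{wt}\gamma\le d-1$ and $p\in\mathcal P$. We have $\gamma+[\{p\}]=\partial U$ if and only if $\gamma+[\{\pi(p)\}]=\partial(U\triangle\{p\})$. If one of the sets $U$ and $U\triangle\{p\}$ has at most $R$ elements, then it has at most $R/4$, so the other has at most $R$. Therefore

$$E(\chi_\gamma\,\chi_{[\{p\}]})=\varepsilon_p\,E(\chi_\gamma\,\chi_{[\{\pi(p)\}]}).\tag{4.2}$$

Now substitute for $x_{i,b}$ the indicator function of $\{\mathbf a\in G^{2\ell}:a_i=b\}$. A polynomial of degree $j$ becomes a combination of characters of weight at most $j$. Let $L$ be this substitution followed by $E$.

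The substituted variables are binary, so $L(\mathbf x^\alpha f^2)=E((\mathbf x^\alpha f)^2)\ge0$. This gives (a). The substitution also makes every block sum equal to one, so that $\mathbf e^\top\mathbf x=\|\mathbf x\|^2=2\ell$. This gives (b).

Finally, $\hat x_p$ becomes $\chi_{[\{p\}]}$. By (4.2), $L$ annihilates the product of any linear form vanishing on $F$ with any polynomial of degree at most $2t+1$. In particular, $L(h\cdot\mathbf x^\top\Pi_\perp\mathbf x)=0$. Now (c) follows from (4.1) and

$$\mathbf x^\top\Pi_0\mathbf x=\|\mathbf x\|^2-(\mathbf e^\top\mathbf x)^2/n-\mathbf x^\top\Pi_\perp\mathbf x.\qquad\square$$

*Proof of Theorem 1.2* Let $s\ge3$ be minimal with $2^s\ge200Ks^3$. Then $s=O(\ln K)$ and $M<400Ks^3$. Choose $\pi$ by Lemma 4.1, and choose the signs and $\omega$ by Proposition 4.2. The d.c.d. (4.1) then has margin at least $K$, and its order is

$$2^{32}sM^2(t+1)\le C(t+1)K^2\ln^7K.$$

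For larger $n$, append an identity block to $Q_+$ and a zero block to $Q_-$, and let $L$ set the new variables to zero.

By Proposition 4.3, $L$ is nonnegative on $\mathcal T_{2t+2}$, whereas $L(1-\mathbf x^\top Q_-\mathbf x)=2/M-1<0$. So the test (1.1) fails.

Suppose that $DQD\in\mathcal K^{(t)}$. Then $(\mathbf c^\top\mathbf x)^t\,\mathbf x^\top Q\mathbf x$, with $\mathbf c=D^{-1}\mathbf e$, is a sum of forms $\mathbf x^\alpha f^2$, so $L$ is nonnegative on it. But $L$ is nonnegative on monomials, which gives $L((\mathbf c^\top\mathbf x)^t)\ge(2\ell\min_ic_i)^t>0$. Hence

$$L\big((\mathbf c^\top\mathbf x)^t\,\mathbf x^\top Q\mathbf x\big)=(2/M-1)\,L((\mathbf c^\top\mathbf x)^t)<0,$$

a contradiction. □

## 5 Conclusions and outlook

For margins above an absolute constant, level $O(n/\mu^2)$ always suffices for the test (1.1). In the worst case, level $\Omega(n/(\mu^2\ln^7\mu))-1$ is necessary. In particular, the smallest margin which guarantees a decomposition $P+N$ is $n^{1/2+o(1)}$, while any fixed margin still leaves matrices which need a level linear in $n$.

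The constants have not been optimized and are too large for numerical use, except possibly in Theorem 1.1(a). Our results say nothing about the boundary case $\mu=1$, and we do not claim that the dependence on $\mu-1$ is optimal as $\mu\searrow1$. The lower bound concerns the test (1.1) and the scaled Parrilo cones. Whether it extends to all semidefinite formulations of comparable size is left open, as is the removal of the logarithmic factors.
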